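# A Sharp Threshold for Sparse Cholesky-like Preconditioners of Up-Laplacians on Random 2-Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every weighted graph Laplacian has a sparse approximate Cholesky factor, and the up-Laplacian of a weakly collapsible 2-complex has a sparse exact one. We determine how far this extends for the Linial–Meshulam random 2-complex $Y(n,c/n)$, which has $m=\binom n2$ edges. All results hold for fixed $c$ with probability tending to one. Below the collapsibility threshold $\gamma\approx2.455$, every weighting has an exact factor with $O(m)$ nonzeros. Between $\gamma$ and the acyclicity threshold $c_*\approx2.754$, every triangular preconditioner that preserves the kernel of the unweighted up-Laplacian has $\Omega(m^2)$ nonzeros, whatever its ordering and entries. Above $c_*$ the unweighted minimum drops to $o(m^2)$. With weights, the obstruction persists for every $c>\gamma$: independent weights with a large enough polynomial range force $\Omega(m^2)$ nonzeros in every kernel-preserving triangular preconditioner that achieves a prescribed polynomial condition number.

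## 1. Introduction

Hodge Laplacians describe diffusion, synchronization and the topology of higher-order networks, and most computations with them require the solution of linear systems. For graphs this task is well understood. Every weighted graph Laplacian is approximated within a constant factor by $CC^\top$, where $C$ is triangular up to a permutation and has a nearly linear number of nonzeros [10, 11]. For the up-Laplacian $L_1^\uparrow$ of a 2-complex, fast solvers are known under geometric and topological assumptions [4, 5, 7], while the general problem is as hard as solving arbitrary sparse linear systems [6]; see also [12].

Savostianov, Tudisco and Guglielmi [20] studied whether the sparse Cholesky construction carries over from graphs. They observed that the Schur complements of $L_1^\uparrow$ acquire additional "cyclic" terms unless the pivot is a free edge. This led them to precondition with the exact factor of a weakly collapsible subcomplex. Collapses, however, are only one way to produce a triangular matrix. One could allow fill-in, sparsify the cyclic terms, or choose the ordering and the entries by some unrelated method. Is collapsibility a limitation of one algorithm, or of triangular preconditioning itself?

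The classical lower bounds do not decide this. The reductions of [6, 12] compare worst-case running times and do not bound the size of a factor. Bounds based on separators [16] concern exact elimination without cancellation, whereas a collapse is itself a cancellation and a preconditioner need not come from elimination at all. The link between peeling and triangular form in coding theory [18] concerns permutations of a given matrix.

In this work we answer the question for the standard model of a sparse complex, the Linial–Meshulam complex $Y(n,c/n)$ with $m=\binom n2$ edges [13]. This model has a collapsibility threshold $\gamma\approx2.455$ [2, 3, 15] and a larger threshold $c_*\approx2.754$ at which large 2-cycles appear [1, 14]. For fixed $c$, the following hold with probability tending to one.

- For $c<\gamma$, every weighted up-Laplacian has an exact Cholesky factor with $O(m)$ nonzeros. This follows quickly from [15, 20].
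- For $\gamma<c<c_*$, every triangular $C$ with $\ker C^\top=\ker L_1^\uparrow$ has $\Omega(m^2)$ nonzeros. Moreover, a factor with $o(m^2)$ nonzeros leaves the positive definite matrix $L_1^\uparrow+\mu I$ with condition number at least $n^{-O(1)}/\mu$, for every $\mu>0$.
- For $c>c_*$, the kernel can be matched with $o(m^2)$ nonzeros. However, for every $c>\gamma$ and independent log-uniform weights in $[1/W,1]$, every kernel-preserving factor with $o(m^2)$ nonzeros has condition number at least $n^{-O(1)}W^{\Omega(1)}$.

Thus the size of a triangular preconditioner that copes with general weights jumps from linear to quadratic exactly where collapsibility fails. The lower bounds are unconditional, and they have the order of a fully dense matrix.

The proof reads the columns of a hypothetical sparse factor backwards. Each sparse column is close to the boundary of a chain with few large coefficients. We remove the corresponding triangles and show that removing $s$ triangles uses up at most about $s$ pivots. Shortly before the 2-core is exhausted, its remaining part must then have almost as many edges of its own as it has triangles, as would happen in a collapsible complex. We show that a suitable approximate core has no such part.

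The paper is organized as follows. Section 2 defines Cholesky-like factors. Section 3 recalls the random model and gives the upper bounds. Section 4 proves two isoperimetric estimates, and Section 5 proves the stability of the core. Section 6 contains the main lower bound, Theorem 6.1. Section 7 derives the statements above as Theorems 7.1 and 7.3.

## 2. Simplicial complexes and Cholesky-like factors

Let $\mathcal K$ be a 2-complex on $n$ vertices that contains all $m=\binom n2$ edges. We write $E$ for its edges and $T$ for its triangles, with fixed orientations. The boundary matrix $B\in\mathbb R^{E\times T}$ has columns $\partial t$, each with three entries $\pm1$. For $S\subseteq T$ and positive weights $w$, put
$$L(S)=\sum_{t\in S}\partial t\,(\partial t)^\top,\qquad L=L(T)=BB^\top,\qquad L_w=\sum_{t\in T}w_t\,\partial t\,(\partial t)^\top .$$
Thus $L=L_1^\uparrow$. If $B_1$ is the vertex–edge incidence matrix, the Hodge Laplacian $B_1^\top B_1+L$ of the complete 2-complex equals $nI$. Hence
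$$B_1^\top B_1+L(S)\preceq nI\qquad\text{for every }S.\tag{2.1}$$

We let $\deg_S(e)$ be the number of triangles of $S$ that contain $e$. The edge is *free* in $S$ if $\deg_S(e)=1$. A *collapse* removes a free edge together with its triangle. The triangles that remain when no collapse is possible, with their edges, form the *2-core*. Following [20], a complex is *weakly collapsible* if its 2-core is empty. The *incidence graph* is the bipartite graph joining each triangle to its three edges.

**Definition 2.1 (Cholesky-like factor).** A real matrix $C$ with columns $C_1,\dots,C_r\in\mathbb R^E$ is a *Cholesky-like factor* if there are edges $e_1,\dots,e_r$, its *pivots*, such that
$$C_j(e_j)\ne0,\qquad C_j(e_i)=0\quad\text{for } i<j.$$
Its number of nonzero entries is denoted by $\operatorname{nnz}(C)$.

The definition covers exact, incomplete and randomized Cholesky factors in any ordering, as well as the factors of [20].

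**Definition 2.2 (Preconditioning quality).** For $A\succeq0$, let $\kappa(A,C)$ be the least $\kappa$ such that $A\preceq s\,CC^\top\preceq\kappa A$ for some $s>0$. If there is none, put $\kappa(A,C)=\infty$.

This quantity is finite exactly when $\ker C^\top=\ker A$, which is the requirement imposed in [20]. In that case it is the condition number of $C^+A(C^+)^\top$. Weights on edges only rescale the rows and columns of $A$ and the rows of $C$, so we omit them.

We need two facts about pivots. If the rows of a matrix $Z$ are ordered, let $d_e(Z)$ be the distance from row $e$ to the span of the earlier rows. The rows with $d_e(Z)>0$ form a basis of the row space.

**Lemma 2.3 (Comparison of pivots).** *Let $C$ be a Cholesky-like factor, and order $E$ starting with $e_1,\dots,e_r$. If $ZZ^\top\preceq CC^\top$, then $d_{e_j}(Z)\le|C_j(e_j)|$ for all $j$, and $d_e(Z)=0$ for every other edge.*

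*Proof.* The number $d_e(Z)$ is the minimum of $\|Z^\top y\|$ over vectors with $y_e=1$ that vanish on all later edges. Hence $d_e(Z)\le d_e(C)$. The first $j$ rows of $C$ span the first $j$ coordinate directions of $\mathbb R^r$. So $d_{e_j}(C)=|C_j(e_j)|$, and $d_e(C)=0$ for the other edges. ∎

The second fact is the integrality argument of Lück [17].

**Lemma 2.4 (Few small pivots).** *Let $Z$ be an integer matrix with $\|Z\|_F^2\le3m$, and let $\tau(\varepsilon)=\exp(-3/(2\varepsilon))$. At most $\varepsilon m$ singular values of $Z$ lie in $(0,\tau(\varepsilon))$. For any order of the rows, at most $\varepsilon m$ of the numbers $d_e(Z)$ lie in this interval.*

*Proof.* In either case, let $a_i$ be the nonzero numbers in question. Then $\sum a_i^2\le3m$. The product $\prod a_i^2$ is a positive integer: up to sign it is a coefficient of the characteristic polynomial of $Z^\top Z$ in the first case, and it is a Gram determinant in the second. If $N$ of the $a_i$ are below $\tau(\varepsilon)$, then $0\le\sum\ln a_i^2\le3m-3N/\varepsilon$. ∎

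## 3. Collapsibility of a random complex

In $\mathcal K\sim Y(n,p)$, each triangle is present independently with probability $p$. We write a.a.s. for "with probability tending to one as $n\to\infty$". For $p=c/n$ we have $|T|=(c/3+o(1))m$ a.a.s. In particular, $|T|\le m$ when $c<3$.

Let $\psi(x)=-\ln x/(1-x)^2$ on $(0,1)$, and let $x_*$ be the root of $3(1-x)+(1+2x)\ln x=0$ in $(0,1)$. The two thresholds are
$$\gamma=\min\psi\approx2.455,\qquad c_*=\psi(x_*)\approx2.754 .$$
We use the following results of [1, 3, 14, 15], in the form given in [15, Theorem 1.1].

**Theorem 3.1 (Known thresholds).** *For fixed $c$ and $\mathcal K\sim Y(n,c/n)$, the following hold a.a.s.*

1. *If $c<\gamma$, the 2-core is a possibly empty union of vertex-disjoint boundaries of tetrahedra.*
2. *If $\gamma<c<c_*$, then $\dim\ker B=o(m)$.*
3. *If $c>c_*$ and the 2-core has $f_1$ edges and $f_2$ triangles, then $\dim\ker B=f_2-f_1+o(m)$.*

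**Proposition 3.2 (Upper bounds).** *For fixed $c$ and $\mathcal K\sim Y(n,c/n)$, the following hold a.a.s.*

1. *If $c<\gamma$, then for all positive weights there is a Cholesky-like factor with $CC^\top=L_w$ and $\operatorname{nnz}(C)\le4m$.*
2. *If $c>c_*$, there is a Cholesky-like factor with $\ker C^\top=\ker L$ and $\operatorname{nnz}(C)=o(m^2)$.*

*Proof.* Collapse $\mathcal K$ to its 2-core through pairs $(e_1,t_1),(e_2,t_2),\dots$. As in [20], the columns $\sqrt{w_{t_j}}\,\partial t_j$ form a Cholesky-like factor with pivots $e_j$. We may append any Cholesky-like factor supported on the edges of the core.

For (1), append an exact factor of the $6\times6$ block of rank 3 belonging to each tetrahedron. It has at most 15 nonzeros and accounts for four triangles. So $\operatorname{nnz}(C)\le4|T|\le4m$.

For (2), every vector of $\ker B$ is supported on the core. The boundaries of the core triangles therefore span a subspace of $\mathbb R^{f_1}$ of dimension $f_2-\dim\ker B=f_1-o(m)$. Append its reduced echelon basis, in which each column has $o(m)$ nonzeros. ∎

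Locally, the incidence graph looks like the following *Poisson tree*. The root is a triangle with three *lower* edges. Each edge independently has $\mathrm{Poisson}(c)$ triangles as children, and each child has two new lower edges.

**Lemma 3.3 (Local structure).** *Fix $c>0$. Consider a property of a triangle that depends only on the rooted ball of a fixed radius around it in the incidence graph. The fraction of triangles of $Y(n,c/n)$ with this property converges in probability to the probability that the root of the Poisson tree has it. In particular, only $o(m)$ triangles have a cycle in their ball.*

*Proof.* This is the standard exploration of [3, Section 5] and [15, Lemma 3.1]. Start from one triangle, or from two vertex-disjoint triangles, conditioned to be present. During any bounded number of steps, an explored edge has $\mathrm{Bin}(n-O(1),c/n)$ children through new vertices, and it has a child through an old vertex with probability $O(1/n)$. So the balls converge in law to those of independent Poisson trees. The expected number of pairs of triangles sharing a vertex is $O(n^3)=o(m^2)$, and Chebyshev's inequality completes the proof. ∎

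## 4. Isoperimetry of small subcomplexes

### 4.1. Free edges

Aronshtam, Linial, Łuczak and Meshulam showed that, apart from tetrahedra, small subcomplexes have a free edge [3, Theorem 4.1]. We need almost one free edge per triangle, which is the count for a cone over a cycle. The distinction between vertices of high and low degree is taken from their proof.

**Lemma 4.1 (One free edge per triangle).** *Fix $0<c<3$ and $0<\theta<1$. For every sufficiently small fixed $\delta>0$, a.a.s. every $S\subseteq T$ with $|S|\le\delta m$ has at least $|S|-\theta\delta m$ free edges. Equivalently,*
$$\sum_{e:\ \deg_S(e)\ge2}\deg_S(e)\le2|S|+\theta\delta m.\tag{4.1}$$

*Proof.* Put $\beta=\delta^{1/4}$, $\alpha=3\delta^{3/4}$ and $J=\lceil80/\theta\rceil$. Given $S$, call a vertex a *hub* if it lies in more than $\beta n$ edges of triangles of $S$. There are at most $3\delta m$ such edges in total, so the set $H$ of hubs has size at most $\alpha n$.

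For a fixed set of at most $\alpha n$ vertices, the number of triangles of $T$ with at least two vertices in it is binomial with mean at most $3\alpha^2m$. By Chernoff's inequality and a union bound over $2^n$ sets, a.a.s. this number is always at most $6\alpha^2m=54\delta^{3/2}m$. For small $\delta$, this is at most $\theta\delta m/2$.

Call an edge *plain* if it contains no hub. Let $S_0$ and $S_1$ be the triangles of $S$ with no hub and with one hub. They have three plain edges and one plain edge, respectively, and the other triangles have none. Let $E_0$ be the set of plain edges of triangles of $S$, and define the *excess*
$$X=2|S_0|+|S_1|-|E_0|.$$
The number of free plain edges is at least
$$2|E_0|-(3|S_0|+|S_1|)=|S_0|+|S_1|-2X .$$
It therefore suffices to prove that $X\le\theta\delta m/4$.

Suppose that $X>\theta\delta m/4$. The excess is additive over the components of the incidence graph between $S_0\cup S_1$ and $E_0$. A component that is a tree and has $b$ triangles in $S_1$ has excess $b-1$. Discard the tree components with $b\le1$. Also discard the components that have fewer than $J$ triangles and contain a cycle. By Lemma 3.3, the latter contribute $o(m)$ to the excess, uniformly in $S$.

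The remaining set $S^*$ has excess at least $\theta\delta m/5$. Say it has $k$ components and $s$ triangles, of which $b$ lie in $S_1$. Each component has at least two triangles in $S_1$ or at least $J$ triangles. Hence
$$k\le b/2+s/J.\tag{4.2}$$

Explore $S^*$ by breadth-first search through plain edges, starting from one root edge in each component. At each edge, list the triangles containing it that have not yet been listed. Call a triangle of $S_0$ *closing* if one of its other two edges was discovered before it was listed, and let $y$ be the number of closing triangles. Every other triangle of $S_0$ brings two new plain edges. So the excess is at most $2y+b$, and
$$b+y\ge\theta\delta m/10.\tag{4.3}$$

Given $H$, the set $S^*$ can be recovered from the following data.

- The root edges, with at most $\binom mk$ choices.
- A binary word of length $4s$, recording at each step whether a triangle is listed or the current edge is finished.
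- The type of each triangle: in $S_1$, closing, or neither.
- The third vertex of each triangle. For the three types there are at most $\alpha n$, $2\beta n$ and $n$ choices, since neither end of a plain edge is a hub.

Each such set is present with probability $(c/n)^s$. We have $\binom mk\delta^k\le(1+\delta)^m\le\mathrm e^{\delta m}$. By (4.2) and (4.3), the expected number of such sets with given $H,k,s,b,y$ is at most
$$\binom mk(48c)^s\alpha^b(2\beta)^y\le(432\,\mathrm e)^{\delta m}\,\delta^{(b+y)/4-s/J}\le\bigl(432\,\mathrm e\,\delta^{\theta/80}\bigr)^{\delta m}.$$
For small $\delta$ this is at most $2^{-\delta m}$. There are at most $2^n(m+1)^4$ choices of the parameters, so a.a.s. no such set exists. ∎

### 4.2. Fillings of sparse boundaries

Next we show that, below $c_*$, a chain with an almost sparse boundary is itself almost sparse. The proof counts possible supports in a slightly denser complex and then deletes triangles at random. It is close in spirit to the derivation of weight distributions of codes from erasure thresholds [9].

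**Lemma 4.2 (Sparse boundaries have sparse fillings).** *Fix $\gamma<c<c_*$ and $\eta>0$. There are $\xi>0$ and $\Lambda\ge2$ such that a.a.s., for every $F\subseteq E$ with $|F|\le\xi m$ and every $x\in\mathbb R^T$,*
$$\#\bigl\{t:\ |x_t|>\Lambda\,\|(Bx)_{E\setminus F}\|\bigr\}\le\eta m .$$

*Proof.* Fix $c'\in(c,c_*)$, and choose $\xi\in(0,1/2)$ so small that
$$(\mathrm e/\xi)^{5\xi}(c/c')^{\eta}<1.\tag{4.4}$$
Put $\tau=\tau(\xi)$ and $\Lambda=2/\tau$. Sample $Y(n,c'/n)$, with triangles $T'$ and boundary matrix $B'$. Obtain $T$ by keeping each triangle of $T'$ independently with probability $c/c'$. By Theorem 3.1, we may condition on a set $T'$ with $|T'|\le m$ and $\dim\ker B'\le\xi m$.

For $|F|\le\xi m$, let $B'_F$ be $B'$ with the rows in $F$ deleted. Its nullity is at most $2\xi m$. Let $V_F$ be the span of its kernel and of its right singular vectors with singular value below $\tau$. Lemma 2.4 gives $\dim V_F\le3\xi m$.

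Let $\mathcal F$ be the family of all sets $\{t:|z_t|>h\}$, where $|F|\le\xi m$, $z\in V_F$ and $h\ge0$. For fixed $F$, such a set is determined by the signs of the forms $z_t\pm h$. These are at most $2m$ linear forms on a space of dimension at most $4\xi m$. By the usual count of faces of a hyperplane arrangement, the number of sign patterns is at most
$$\sum_{i\le4\xi m}2^i\binom{2m}i\le(\mathrm e/\xi)^{4\xi m}.$$
There are at most $(\mathrm e/\xi)^{\xi m}$ choices of $F$, so $|\mathcal F|\le(\mathrm e/\xi)^{5\xi m}$. The family depends only on $T'$. By (4.4), a.a.s. no member of $\mathcal F$ of size greater than $\eta m$ is contained in $T$.

Now take $x\in\mathbb R^T$, extended by zero to $T'$, and put $h=\|B'_Fx\|/\tau$. The orthogonal projection $z$ of $x$ onto $V_F$ satisfies $\|x-z\|\le h$. Therefore
$$\{t:|x_t|>2h\}\subseteq\{t:|z_t|>h\}\subseteq\operatorname{supp}x\subseteq T .$$
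The second set belongs to $\mathcal F$, so it has at most $\eta m$ elements. ∎

## 5. Stability of the 2-core

Deleting one triangle from a core sets off collapses along the edges of degree two. We construct an approximate core in which these edges connect only boundedly many triangles.

**Definition 5.1 (Clusters and firm triangles).** Let $U$ be a set of triangles. An edge is *thin* in $U$ if $\deg_U(e)=2$. Join two triangles of $U$ when they share a thin edge. The components of this graph are the *clusters* of $U$. A triangle is *$K$-firm* in $U$ if its cluster has at most $K$ triangles, none of which has a free edge in $U$. The set of these triangles is denoted by $\operatorname{firm}_K(U)$.

The operator $\operatorname{firm}_K$ is monotone. Indeed, let $U\subseteq U'$ and let $t$ be firm in $U$. Every edge of a triangle in the $U$-cluster of $t$ has degree at least two in $U$. If such an edge is thin in $U'$, it joins the same two triangles in both sets. So the $U'$-cluster of $t$ is contained in its $U$-cluster, and it has no free edge.

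The idea of forcing a branching along every path is due to Riordan [19]. It was adapted to complexes in [15, Section 4.2].

**Lemma 5.2 (An approximate core with bounded clusters).** *Fix $\gamma<c<3$. There are $K\in\mathbb N$ and $\rho>0$ with the following property. For every fixed $\varepsilon>0$, a.a.s. there is $Q\subseteq T$ with $|Q|\ge\rho m$ in which all but $\varepsilon m$ triangles are $K$-firm and lie in a cluster that is a tree.*

*Proof.* Let $\phi(q)=1-\exp(-cq^2)$. The condition $c>\gamma$ says that $\phi(q)>q$ for some $q\in(0,1)$. Choose $q$ to maximize $\phi(q)-q$ on $[0,1]$. The maximum $\omega>0$ is attained in the interior, so
$$2cq\exp(-cq^2)=1.\tag{5.1}$$
Put $J=\lceil1/\omega\rceil$ and $K=3\cdot2^J$.

We first work in the Poisson tree. For a set $M$ of edges, an *$M$-child* is a child whose two lower edges lie in $M$. Set $M^{(0)}=\varnothing$. Let $M^{(i+1)}$ consist of the edges that have at least two $M$-children or at least one $M^{(i)}$-child. These sets increase with $i$, and $\Phi(M)=M^{(J)}$ is monotone in $M$. Starting with the set $M_0$ of all edges, we get a decreasing sequence $M_{l+1}=\Phi(M_l)$.

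We claim that an edge belongs to $M_l$ with probability at least $q$, for every $l$. Suppose that this probability is $g\ge q$ for some $l$, and let $g_i$ be the probability of belonging to $M_l^{(i)}$. Membership depends only on descendants, and $M_l^{(i)}\subseteq M_{l+1}\subseteq M_l$. So Poisson thinning gives
$$g_0=0,\qquad g_{i+1}=f(g,g_i),\qquad f(g,x)=1-\exp(-cg^2)\,(1+cg^2-cx^2).$$
The function $f(g,x)$ is nondecreasing in $g$ for $g\ge x$. By (5.1), the convex quadratic $f(q,x)-x$ has its minimum at $x=q$, where it equals $\omega$. Hence $g_i\le q$ implies $g_{i+1}\ge g_i+\omega$. As $g_i$ is nondecreasing, we obtain $g_J>q$, which proves the claim by induction.

Let $M=\bigcap_lM_l$. Whether an edge lies in $\Phi(M)$ depends on finitely many edges, so $\Phi(M)=M$. With probability at least $q^3$, all three edges of the root lie in $M$. In that case, build a set $U_*$ by taking the root and, recursively, all $M$-children of every edge reached. Every edge of $M$ has an $M$-child, so $U_*$ has no free edge.

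Define the rank of $e\in M$ as the least $i$ with $e\in M^{(i)}$. If $e$ is thin in $U_*$, it has exactly one $M$-child, and the lower edges of that child have smaller rank. A descending chain of thin edges therefore has length less than $J$. Thus every cluster has at most $K$ triangles, and $\operatorname{firm}_K(U_*)=U_*$.

Now, in both the tree and the random complex, let $U_0$ be the set of all triangles and $U_{i+1}=\operatorname{firm}_K(U_i)$. By monotonicity, $U_*\subseteq U_i$ in the tree. So the probabilities $\pi_i$ that the root lies in $U_i$ decrease to a limit of at least $q^3$. Choose $i$ with $\pi_i-\pi_{i+1}<\varepsilon/2$, and take $Q=U_i$ in the random complex.

Membership in $U_i$ and in $U_{i+1}$ is determined by a ball of fixed radius. By Lemma 3.3, a.a.s. $|Q|\ge q^3m/2$, at most $\varepsilon m/2$ triangles of $Q$ are not firm, and only $o(m)$ firm triangles lie in a cluster with a cycle. This proves the lemma with $\rho=q^3/2$. ∎

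For $U\subseteq Q$, call an edge *private* to $U$ if it lies in a triangle of $U$ and in no triangle of $Q\setminus U$. If the triangles of $U$ could be removed from $Q$ by collapses, then $U$ would have at least $|U|$ private edges.

**Proposition 5.3 (Shortage of private edges).** *Fix $\gamma<c<3$. There are $0<\zeta<\delta<1$ such that a.a.s. there is $Q\subseteq T$ with $|Q|>\delta m$ and the following property. Every $U\subseteq Q$ with $\delta m/2\le|U|\le\delta m$ has at most $|U|-\zeta m$ private edges.*

*Proof.* Take $K$ and $\rho$ from Lemma 5.2. Choose $\delta<\rho$ small enough for Lemma 4.1 with $\theta=1/(4K)$, and put $\zeta=\delta/(24K)$. Take $Q$ from Lemma 5.2 with at most $\zeta m/3$ exceptional triangles.

At most $\zeta m$ private edges of $U$ lie in an exceptional triangle. Every other private edge has $\deg_U(e)=\deg_Q(e)\ge2$. Say $n_2$ of these have degree two and $n_3$ have larger degree. The $n_2$ thin edges form a forest on $U$ whose components have at most $K$ vertices. This and (4.1) give
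$$n_2\le\Bigl(1-\frac1K\Bigr)|U|,\qquad 2n_2+3n_3\le2|U|+\frac{\delta m}{4K}.$$
Adding the two inequalities and using $|U|\ge\delta m/2$, we get $n_2+n_3\le|U|-2\zeta m$. ∎

## 6. Density of Cholesky-like factors

We state the main result for a class of matrices that contains $L$, its shifts, and weighted up-Laplacians whose heavy triangles form $T$.

**Theorem 6.1 (Quadratic lower bound).** *Fix $\gamma<c<c_*$. There are $\varepsilon,\xi,a>0$ such that $\mathcal K\sim Y(n,c/n)$ a.a.s. has the following property. Let $T_0\subseteq T$ with $|T\setminus T_0|\le\varepsilon m$, let $\mu\ge0$, and let $A$ be a symmetric matrix such that*
$$A\succeq L(T_0),\qquad y^\top Ay\le\mu\|y\|^2\quad\text{for all }y\in\ker L .$$
*If $C$ is a Cholesky-like factor with $\kappa(A,C)<\infty$ and $\mu\,\kappa(A,C)\le n^{-a}$, then at least $\varepsilon m$ columns of $C$ have more than $\xi m$ nonzero entries each.*

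*Proof.* Take $\delta,\zeta$ and $Q$ from Proposition 5.3, and put
$$\varepsilon=\zeta/13,\qquad\tau=\tau(\varepsilon),\qquad\Delta=3/\varepsilon.$$
Choose $\eta\le\delta/2$ so small that Lemma 4.1 applies with $(\varepsilon,2\eta)$ in place of $(\theta,\delta)$. Take $\xi$ and $\Lambda$ from Lemma 4.2 for this $\eta$. Finally, set
$$h_\ell=\tau(2\Delta)^{-\ell-1},\qquad\ell_*=\lceil\log_{1+\varepsilon}m\rceil .$$
Since $\ell_*=O(\log n)$, there is a constant $a$ such that $\sigma=n^{-a/2}$ satisfies
$$\Lambda\sigma<h_{\ell_*}\tag{6.1}$$
for large $n$.

From now on, assume the conclusions of these three results. Assume also that $|T|\le m$, that $\dim\ker B\le\varepsilon m$, and that at most $\varepsilon^2m/3$ triangles lie on a cycle of length at most $2/\varepsilon$ in the incidence graph. All of this holds a.a.s., and the rest of the argument is deterministic.

Rescale $C$ so that $A\preceq CC^\top\preceq\kappa(A,C)A$. Then
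$$L(T_0)\preceq CC^\top,\qquad\|C^\top y\|\le\sigma\|y\|\quad\text{for }y\in\ker L.\tag{6.2}$$
Suppose, for a contradiction, that fewer than $\varepsilon m$ columns have more than $\xi m$ nonzeros.

*Step 1: selecting good pivots.* Order $E$ as in Lemma 2.3, and let $B_0$ consist of the columns of $B$ indexed by $T_0$. The number of edges with $d_e(B_0)>0$ is $\operatorname{rank}B_0\ge|T|-2\varepsilon m$. By Lemma 2.3, all of them are pivots of $C$.

Discard those with $d_e(B_0)<\tau$, those with $\deg_T(e)>\Delta$, and those whose column has more than $\xi m$ nonzeros. Each condition removes at most $\varepsilon m$ edges: the first by Lemma 2.4, the second because the degrees sum to at most $3m$, and the third by assumption. The remaining set $R$ satisfies
$$|R|\ge|T|-5\varepsilon m.\tag{6.3}$$
The rows of $B$ indexed by $R$ are linearly independent, and $|C_j(e_j)|\ge\tau$ for $e_j\in R$.

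*Step 2: filling the columns.* Let $e_j\in R$, and write $C_j=Bx^j+u$ with $u\in\ker L$. By (6.2), $\|u\|^2=C_j^\top u\le\sigma\|u\|$, so $\|u\|\le\sigma$. Consequently,
$$|(Bx^j)(e_j)|\ge\tau/2,\qquad|(Bx^j)(e_i)|\le\sigma\quad\text{for }i<j.\tag{6.4}$$
Lemma 4.2 with $F=\operatorname{supp}C_j$, together with (6.1), gives
$$\#\{t:|x^j_t|\ge h_{\ell_*}\}\le\eta m.\tag{6.5}$$

*Step 3: removing triangles in blocks.* For $S\subseteq T$, let $N(S)$ be the set of edges of $R$ that lie in a triangle of $S$. Start with $S=\varnothing$, and process the pivots $e_j\in R$ in order of decreasing $j$. We keep every processed pivot in $N(S)$.

If $e_j\in N(S)$, do nothing. Otherwise consider the increasing sets
$$Z_\ell=\{t\in T\setminus S:\ |x^j_t|\ge h_\ell\}.$$
The edge $e_j$ lies in at most $\Delta$ triangles, and none of them is in $S$. By (6.4), one of them belongs to $Z_0$. Since $1\le|Z_\ell|\le m$, some $\ell\le\ell_*$ satisfies
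$$|Z_{\ell+1}\setminus Z_\ell|\le\varepsilon|Z_\ell|.\tag{6.6}$$
Add the *block* $Z=Z_\ell$ to $S$. This puts $e_j$ in $N(S)$, and $|Z|\le\eta m$ by (6.5). Call the edges that enter $N(S)$ at this step the *new edges* of $Z$.

Consider a new edge $e\ne e_j$ with $\deg_Z(e)=1$. It has not been processed, so $e=e_i$ with $i<j$. By (6.4) and (6.1), $|(Bx^j)(e)|\le h_\ell/2$. The triangle of $Z$ at $e$ contributes at least $h_\ell$ in absolute value to this entry. Hence another triangle $t$ at $e$ has $|x^j_t|\ge h_\ell/(2\Delta)=h_{\ell+1}$. This triangle was not in $S$, because $e$ is new. So it lies in $Z_{\ell+1}\setminus Z_\ell$, and (6.6) gives
$$\#\{e\ne e_j:\ e\text{ is new and }\deg_Z(e)=1\}\le3\lfloor\varepsilon|Z|\rfloor.\tag{6.7}$$

*Step 4: counting the pivots used.* We claim that at every stage
$$|N(S)|\le|S|+7\varepsilon m.\tag{6.8}$$
The blocks partition $S$, and their sets of new edges partition $N(S)$.

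First consider a *short* block, meaning one with $|Z|<1/\varepsilon$. By (6.7), all its new edges except possibly the pivot have degree at least two in $Z$. If the incidence graph of $Z$ is a forest, at most $|Z|-1$ edges have degree at least two, so $Z$ has at most $|Z|$ new edges. At most $\varepsilon^2m/3$ short blocks contain a cycle, and together they have at most $\varepsilon m$ edges.

Now consider the remaining, *long*, blocks. There are at most $\varepsilon m$ of them, so they contribute at most $\varepsilon m$ pivots. By (6.7), they contribute at most $3\varepsilon m$ further new edges of degree one in their block.

To count their other new edges, pack the long blocks into at most $2/\eta$ groups of at most $2\eta m$ triangles each. An edge of degree at least two in a block also has degree at least two in its group $G$. By (4.1), the group has at most $|G|+\varepsilon\eta m$ such edges. Summed over the groups, the error terms amount to at most $2\varepsilon m$. Adding all contributions proves (6.8).

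*Step 5: stopping inside the core.* At the end of the process, $N(S)=R$ and no new edges remain. We first show that at every stage the set $U=Q\setminus S$ satisfies
$$\#\{e\in R\setminus N(S):\ e\text{ is private to }U\}\ge|U|-12\varepsilon m.\tag{6.9}$$
By (6.3) and (6.8), the set $D=R\setminus N(S)$ has at least $|T|-|S|-12\varepsilon m$ elements. If an edge of $D$ lies in no triangle of $U$, its row of $B$ is supported on $T\setminus(S\cup U)$. These rows are independent, so there are at most $|T|-|S|-|U|$ of them. Every other edge of $D$ is private to $U$, because $Q\setminus U\subseteq S$. This proves (6.9).

At the end the left side of (6.9) is zero, so $|U|\le12\varepsilon m<\delta m$. Initially $|U|=|Q|>\delta m$, and each block reduces $|U|$ by at most $\eta m\le\delta m/2$. At some stage, therefore, $\delta m/2\le|U|\le\delta m$. At that stage (6.9) contradicts Proposition 5.3, since $12\varepsilon<\zeta$. ∎

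## 7. Thresholds for preconditioning

### 7.1. Unweighted complexes

**Theorem 7.1 (The quadratic window).** *Fix $c>0$ and let $\mathcal K\sim Y(n,c/n)$. A.a.s., the least number of nonzeros in a Cholesky-like factor with $\ker C^\top=\ker L$ is*
$$O(m)\ \text{ if }c<\gamma,\qquad\Theta(m^2)\ \text{ if }\gamma<c<c_*,\qquad o(m^2)\ \text{ if }c>c_* .$$
*If $\gamma<c<c_*$, there are also $a,\nu>0$ such that a.a.s., for all $\mu>0$ and all Cholesky-like factors with $\operatorname{nnz}(C)\le\nu m^2$,*
$$\kappa(L+\mu I,C)\ge n^{-a}/\mu .$$

*Proof.* The upper bounds follow from Proposition 3.2 and the trivial bound $m^2$. For the lower bounds, apply Theorem 6.1 with $T_0=T$ and $A=L+\mu I$, where $\mu\ge0$, and take $\nu=\varepsilon\xi$. ∎

By (2.1), the condition number of $L+\mu I$ without preconditioning is at most $1+n/\mu$. So, however small the shift, a sparse factor gains at most a fixed power of $n$.

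**Corollary 7.2 (Collapsible subcomplexes change the homology).** *Fix $\gamma<c<c_*$. A.a.s., every weakly collapsible subcomplex $\mathcal L$ of $\mathcal K\sim Y(n,c/n)$ that contains all edges has real first Betti number $\beta_1(\mathcal L)\ge\beta_1(\mathcal K)+\Omega(m)$.*

*Proof.* Let $T_0$ be the triangles of $\mathcal L$. The matrix $A=L(T_0)$ has an exact Cholesky-like factor with three nonzeros per column. Theorem 6.1 with $\mu=0$ therefore forces $|T\setminus T_0|>\varepsilon m$. Hence $\beta_1(\mathcal L)-\beta_1(\mathcal K)=\operatorname{rank}B-|T_0|\ge(\varepsilon-o(1))m$. ∎

In this range, then, the heavy collapsible subcomplex cannot preserve the first homology, contrary to what is argued in [20, Section 6].

### 7.2. Triangle weight profiles

The drop at $c_*$ disappears once the triangles are weighted, because the heavy triangles can form a complex inside the quadratic window. The second profile below is a two-valued version of the bimodal weights tested in [20].

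**Theorem 7.3 (The threshold for weighted complexes).** *Fix $c>\gamma$ and $c_1\in(\gamma,\min\{c,c_*\})$. There are $a,\nu>0$ such that the following hold for any $W=W(n)\ge1$.*

1. *Give the triangles of $Y(n,c/n)$ the weights $w_t=W^{-u_t}$, where the $u_t$ are independent and uniform on $[0,1]$. A.a.s., every Cholesky-like factor with $\operatorname{nnz}(C)\le\nu m^2$ satisfies $\kappa(L_w,C)\ge n^{-a}W^{\nu}$.*
2. *Let $c/n\le p\le1$. Give each triangle of $Y(n,p)$ independently the weight $1$ with probability $c_1/(np)$, and the weight $1/W$ otherwise. A.a.s., every Cholesky-like factor with $\operatorname{nnz}(C)\le\nu m^2$ satisfies $\kappa(A,C)\ge n^{-a}W$, both for $A=L_w$ and for the weighted Hodge Laplacian $A=L_w+W^{-1}B_1^\top B_1$.*

*Proof.* Take $\varepsilon$, $\xi$ and the exponent from Theorem 6.1 at density $c_1$.

For (1), let $T_1$ be the set of triangles with $u_t\le c_1/c$, and $T_0$ the set with $u_t\le(c_1-\varepsilon)/c$. Then $T_1$ is distributed as $Y(n,c_1/n)$, and a.a.s. $|T_1\setminus T_0|\le\varepsilon m$. The matrix $A=W^{(c_1-\varepsilon)/c}L_w$ satisfies $A\succeq L(T_0)$. Only the triangles outside $T_1$ contribute to its quadratic form on $\ker L(T_1)$. By (2.1), Theorem 6.1 applies to $T_1$ with $\mu=nW^{-\varepsilon/c}$.

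For (2), the triangles of weight 1 form a set $T_1$ distributed as $Y(n,c_1/n)$. Both matrices dominate $L(T_1)$. By (2.1), Theorem 6.1 applies with $T_0=T_1$ and $\mu=n/W$.

In both cases, increase the exponent by one and take $\nu=\min\{\varepsilon\xi,\varepsilon/c\}$. ∎

For any fixed $k$, the choice $W=n^{(a+k+1)/\nu}$ in (1) gives polynomially bounded weights for which condition number $n^k$ requires more than $\nu m^2$ nonzeros. Together with Proposition 3.2(1), this shows that the threshold for general weights is exactly $\gamma$. For $p=1$, the Hodge Laplacian in (2) is positive definite and has condition number at most $W$. So the obstruction also occurs when the first homology is trivial.

**Remark 7.4 (Boundary matrix reduction).** The nonzero columns of a reduced boundary matrix, as computed in persistent homology, form a Cholesky-like factor with the same range as $B$. With real coefficients and $\gamma<c<c_*$, the reduced matrix therefore a.a.s. has $\Omega(n^4)$ nonzeros for every ordering of the simplices. This contrasts with the expected $O(n^3\log n)$ bound over $\mathbb Z_2$ for Erdős–Rényi clique filtrations [8].

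**Remark 7.5 (Scope).** The results are asymptotic, and the exponent $a$ produced by the proof is very large. They bound condition numbers rather than iteration counts. For singular matrices, they concern preconditioners that preserve the kernel. We make no claim at $c=\gamma$ or, in the unweighted case, at $c=c_*$. The factor 2 in (4.1) is specific to triangles, and we leave open the corresponding question for $L_k^\uparrow$ with $k\ge2$.

## References

[1] L. Aronshtam and N. Linial, *When does the top homology of a random simplicial complex vanish?*, Random Structures Algorithms, 46 (2015), pp. 26–35.

[2] L. Aronshtam and N. Linial, *The threshold for $d$-collapsibility in random complexes*, Random Structures Algorithms, 48 (2016), pp. 260–269.

[3] L. Aronshtam, N. Linial, T. Łuczak, and R. Meshulam, *Collapsibility and vanishing of top homology in random simplicial complexes*, Discrete Comput. Geom., 49 (2013), pp. 317–334.

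[4] M. Black, W. Maxwell, A. Nayyeri, and E. Winkelman, *Computational topology in a collapsing universe: Laplacians, homology, cohomology*, in Proc. SODA, 2022, pp. 226–251.

[5] M. B. Cohen, B. T. Fasy, G. L. Miller, A. Nayyeri, R. Peng, and N. Walkington, *Solving 1-Laplacians in nearly linear time: Collapsing and expanding a topological ball*, in Proc. SODA, 2014, pp. 204–216.

[6] M. Ding, R. Kyng, M. Probst Gutenberg, and P. Zhang, *Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets*, arXiv:2202.05011, 2022.

[7] M. Ding and P. Zhang, *Efficient 1-Laplacian solvers for well-shaped simplicial complexes: Beyond Betti numbers and collapsing sequences*, arXiv:2302.06499, 2023.

[8] B. Giunti, G. Houry, and M. Kerber, *Average complexity of matrix reduction for clique filtrations*, arXiv:2111.02125, 2021.

[9] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, and R. Urbanke, *Comparing the bit-MAP and block-MAP decoding thresholds of Reed–Muller codes on BMS channels*, in Proc. ISIT, 2016.

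[10] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman, *Sparsified Cholesky and multigrid solvers for connection Laplacians*, in Proc. STOC, 2016.

[11] R. Kyng and S. Sachdeva, *Approximate Gaussian elimination for Laplacians: fast, sparse, and simple*, in Proc. FOCS, 2016, pp. 573–582.

[12] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, in Proc. FOCS, 2017.

[13] N. Linial and R. Meshulam, *Homological connectivity of random 2-complexes*, Combinatorica, 26 (2006), pp. 475–487.

[14] N. Linial and Y. Peled, *On the phase transition in random simplicial complexes*, Ann. of Math., 184 (2016), pp. 745–773.

[15] N. Linial and Y. Peled, *Random simplicial complexes: around the phase transition*, in A Journey Through Discrete Mathematics, Springer, 2017; arXiv:1609.00914.

[16] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346–358.

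[17] W. Lück, *Approximating $L^2$-invariants by their finite-dimensional analogues*, Geom. Funct. Anal., 4 (1994), pp. 455–481.

[18] T. J. Richardson and R. L. Urbanke, *Efficient encoding of low-density parity-check codes*, IEEE Trans. Inform. Theory, 47 (2001), pp. 638–656.

[19] O. Riordan, *The $k$-core and branching processes*, Combin. Probab. Comput., 17 (2008), pp. 111–136.

[20] A. Savostianov, F. Tudisco, and N. Guglielmi, *Cholesky-like preconditioner for Hodge Laplacians via heavy collapsible subcomplex*, arXiv:2401.15492, 2024.
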